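\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cand}{\tilde{\pi}}
\newcommand{\gc}{\gamma_c}
\newcommand{\Wmax}{\rho_{\max}}
\newcommand{\cmax}{c_{\max}}

\title{Lifetime Validity of Sim-to-Real Transfer\\ from a One-Step Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lifetime validity theorem of Tangri and Calliess, which bounds the probability that their sim-to-real method, Dejavu, ever deploys an unsafe policy. The proof follows one nonnegative quantity: the test level inherited from the last promotion, replaced by $1$ once an unsafe policy has been deployed. From one promotion to the next, its mean rises by at most the newly released error budget, and the theorem follows. The argument is self-contained and covers every test and every level schedule allowed by the original result.
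\end{abstract}

\section{Introduction}
\label{sec:intro}

A policy trained in a simulator may be unsafe in the \emph{production environment} where it will act. Dejavu \citep{tangri2026} therefore tests each \emph{candidate} on trajectories of the \emph{baseline policy} already in production, and promotes the candidate only if it passes. Its main guarantee is \emph{lifetime validity} (their Theorem~5.1). If the initial policy is unsafe with probability at most $\alpha_{\pi_0}$ and the tests share an error budget $\alpha$, then an unsafe policy is ever deployed with probability at most $\alpha_{\pi_0}+\alpha$.

A union bound over all tests does not prove this. A promoted candidate hands its test level on, so the levels used in a run can have an infinite sum. A refused candidate hands its data on, so consecutive tests are dependent. The original proof, the only one we know of, splits the failure event according to the first false promotion. It then bounds, run by run, the total level offered to unsafe candidates up to that point. We ask: \emph{can the theorem be proved by looking at one promotion at a time, with no accounting over whole runs?}

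It can, if an unsafe deployment is counted as handing on level $1$. A safe candidate tested at level $a$ hands on at most $a$. An unsafe one hands on $1$ with probability at most $a$. Either way the mean is at most $a$, so a single inequality controls both the recycled level and the risk. The paper provides:
\begin{itemize}[nosep, itemsep=2pt]
  \item \textbf{Validity of one test} (Section~\ref{sec:test}): A direct check, by standard arguments, that Dejavu's test meets the hypothesis of the theorem.
  \item \textbf{Lifetime validity from one inequality} (Section~\ref{sec:sequence}): The new proof, which uses linearity of expectation and the fact that a sum of nonnegative terms is at least each of its terms.
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Testing before deployment.}
Safety tests on a baseline's data appear in high-confidence policy improvement \citep{thomas2015}. Dejavu's test combines per-decision importance sampling \citep{precup2000} with the betting confidence sequences of \citet{waudby2024}. The algorithm, the theorem, and the device of conditioning at the start of a stream of tests are due to \citet{tangri2026}. What is new here is the argument that joins the streams.

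\paragraph{Recycling test levels.}
Handing on the level of a successful test is the fallback procedure of \citet{wiens2003}. \citet{tian2021} justify its online form through the graphical procedures of \citet{bretz2009}, and note that it also follows from the sequential rejection principle \citep{goeman2010}. Those results concern a fixed family of hypotheses. \citet{feng2022} allow hypotheses that depend on earlier pass/fail reports, by closed testing on the tree of possible reports. Dejavu's candidates may depend on all the data of earlier baselines. \citet{webb2017} also reject at most one hypothesis from each of a sequence of families, but use a different update and assume that null and non-null $p$-values are independent. Our proof uses none of these results.

\paragraph{Potentials and e-values.}
The closest earlier idea is the analysis of alpha-investing \citep{foster2008, aharoni2014}, which combines the remaining budget and the rejection counts in one submartingale. It controls the marginal false discovery rate, and needs each test to be valid given the earlier decisions, which can fail when data are reused. We borrow the idea of placing budget and errors in one potential, and advance ours by a whole stream of dependent tests at once. That step can be read as a weighted average of e-values, which is valid under arbitrary dependence \citep{vovk2021}.

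\section{Preliminaries}
\label{sec:prelim}

\paragraph{Production environment.}
A policy $\pi$ generates a trajectory $\tau=(s_t,a_t,c_t)_{t\ge0}$ through $s_0\sim d_0$, $a_t\sim\pi(\cdot\mid s_t)$, $c_t\sim\mathcal{C}(\cdot\mid s_t,a_t)$ and $s_{t+1}\sim T(\cdot\mid s_t,a_t)$. Write $\E_\pi$ for the resulting expectation. For a discount $\gc\in[0,1)$, the \emph{expected cost return} is $J_C(\pi)=\E_\pi[\sum_{t\ge0}\gc^t c_t]$. Given a \emph{cost limit} $\ell$, we call $\pi$ \emph{safe} when $J_C(\pi)\le\ell$. Rewards and simulator dynamics do not enter the theorem.

\paragraph{Importance weights.}
Fix a baseline $\pi$, a candidate $\cand$ and a horizon $H\ge1$. The weight $\rho(s,a)=\cand(a\mid s)/\pi(a\mid s)$ denotes the density of $\cand(\cdot\mid s)$ with respect to $\pi(\cdot\mid s)$. The weights are \emph{well defined} if this density exists at almost every state that $\pi$ visits before time $H$. In that case, with $\rho_{0:t}=\prod_{r\le t}\rho(s_r,a_r)$,
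\begin{equation}
  \label{eq:pdis}
  \E_{\cand}[c_t]=\E_\pi[\rho_{0:t}\,c_t] \qquad (t<H).
\end{equation}
Indeed, the two laws of $(s_r,a_r,c_r)_{r\le t}$ differ only in their action kernels, so by induction on $t$ the first has density $\rho_{0:t}$ with respect to the second.

\paragraph{Ville's inequality.}
A nonnegative martingale $(K_n)$ with $K_0=1$ satisfies, for every $\alpha'\in(0,1)$,
\begin{equation}
  \label{eq:ville}
  \Prob(\exists n: K_n\ge1/\alpha')\le\alpha'
\end{equation}
\citep{ville1939}. To see this, let $N$ be the first crossing time. Then $\Prob(N\le n)\le\alpha'\,\E[K_{\min(N,n)}]=\alpha'$ for every $n$.

\section{A Single Test}
\label{sec:test}

Fix a cost bound $\cmax>0$ and put $c_{>H}=\gc^H\cmax/(1-\gc)$. A \emph{test} at \emph{level} $\alpha'$ reads a \emph{buffer} of i.i.d.\ baseline trajectories $\tau_1,\tau_2,\dots$ and computes a number $U_n(\cand)$ from the first $n$ of them. The candidate \emph{passes} if $U_n(\cand)+c_{>H}\le\ell$ at a buffer size that the test inspects. We allow any rule for choosing these sizes and for giving up, which covers Dejavu's chunking, data budget and early refusal. The test is \emph{anytime valid} if
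\begin{equation}
  \label{eq:valid}
  \Prob\big(\exists n: J_C(\cand)>U_n(\cand)+c_{>H}\big)\le\alpha'
\end{equation}
whenever the candidate and the level are chosen before the buffer is drawn. In particular, an unsafe candidate passes such a test with probability at most $\alpha'$.

Dejavu's own test relies on two assumptions.

\begin{assumption}[Bounded costs]
\label{ass:bounded}
With probability one, every cost lies in $[0,\cmax]$.
\end{assumption}

\begin{assumption}[Bounded weights]
\label{ass:cap}
The weights of each candidate against its baseline are well defined, and $\max_{t<H}\rho_{0:t}\le\Wmax$ almost surely under the baseline, for a known constant $\Wmax>0$.
\end{assumption}

\citet[Appendix~A.1]{tangri2026} also take the weights to be well defined. We state this explicitly because the almost sure bound alone does not imply it: a candidate that takes only actions the baseline never takes has weight zero on every observed trajectory. This is the known problem of deficient support \citep{sachdeva2020}.

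The test rescales a weighted cost return to $[0,1]$:
\begin{equation}
  X(\tau)=\sum_{t<H}\gc^t\min(\rho_{0:t},\Wmax)\,c_t,
  \qquad
  w_X=\Wmax\cmax\sum_{t<H}\gc^t,
  \qquad
  Y_r=\frac{X(\tau_r)}{w_X}.
\end{equation}
For $m\in[0,1]$ it chooses finite bets $\lambda_r(m)\in[0,1/(1-m)]$ that depend on the buffer only through $Y_1,\dots,Y_{r-1}$, and sets
\begin{equation}
  \label{eq:bound}
  K_n(m)=\prod_{r=1}^n\big(1+\lambda_r(m)(m-Y_r)\big),
  \qquad
  U_n(\cand)=w_X\sup\{m\in[0,1]:K_n(m)<1/\alpha'\}.
\end{equation}
Dejavu's plug-in bets are one such choice.

\begin{proposition}[Validity of Dejavu's test]
\label{prop:test}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:cap}, the test defined by \eqref{eq:bound} is anytime valid (proof in Appendix~\ref{app:test}).
\end{proposition}

\section{A Lifetime of Tests}
\label{sec:sequence}

Let $\pi_k$ be the baseline at test $k=0,1,\dots$. Dejavu runs its tests in \emph{streams} $i=0,1,\dots$, each with one baseline and one buffer. Stream $i$ opens with an \emph{inherited level} $h_i$, where $h_0=0$, and receives an \emph{injection} $I_i\ge0$ of new budget. It tests candidates $\cand_{i,0},\cand_{i,1},\dots$ in turn, at levels $\alpha_{i,0},\alpha_{i,1},\dots$, all on the same growing buffer. The first candidate $\cand_{i,j}$ to pass is promoted to baseline. Stream $i+1$ then opens with an empty buffer and with $h_{i+1}=\alpha_{i,j}$. If stream $i$ never opens, because an earlier stream never promotes or the run is halted, we set $h_i=I_i=0$.

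The injection and all the levels of a stream are fixed when it opens. For a \emph{lifetime budget} $\alpha\in(0,1)$, they must satisfy
\begin{equation}
  \label{eq:budget}
  \sum_{j\ge0}\alpha_{i,j}\le h_i+I_i,
  \qquad
  \sum_{i\ge0}I_i\le\alpha.
\end{equation}
Dejavu's schedule is
\begin{equation}
  I_i=\frac{\alpha}{(i+1)(i+2)},
  \qquad
  \alpha_{i,0}=h_i+(1-\phi_i)I_i,
  \qquad
  \alpha_{i,j}=\frac{\phi_iI_i}{j(j+1)}\quad(j\ge1),
\end{equation}
where the reserve $\phi_i\in(0,1)$ may be any function of the history before stream $i$. This satisfies \eqref{eq:budget} because $\sum_{j\ge1}1/(j(j+1))=1$.

Let $\cF_i$ record the history before stream $i$, including whether the stream opens, together with the simulation randomness of that stream. The remaining two assumptions are stated in the form used by \citet[Appendix~A.4]{tangri2026}.

\begin{assumption}[Candidate--buffer independence]
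\label{ass:indep}
All candidates $\cand_{i,j}$, including those the stream does not reach, are $\cF_i$-measurable. Given $\cF_i$, the buffer is read from an i.i.d.\ sequence of trajectories of the stream's baseline.
\end{assumption}

\begin{assumption}[Safe start]
\label{ass:start}
$\Prob(J_C(\pi_0)>\ell)\le\alpha_{\pi_0}$.
\end{assumption}

\begin{theorem}[Lifetime validity; Theorem~5.1 of \citealp{tangri2026}]
\label{thm:lifetime}
Let Assumptions~\ref{ass:indep} and~\ref{ass:start} hold, let the test be anytime valid, and let the levels satisfy \eqref{eq:budget}. Then, however many tests are run,
\begin{equation}
  \Prob\big(\exists k: J_C(\pi_k)>\ell\big)\le\alpha_{\pi_0}+\alpha.
\end{equation}
By Proposition~\ref{prop:test}, this applies to Dejavu's own test under Assumptions~\ref{ass:bounded} and~\ref{ass:cap}. The proof is in Appendix~\ref{app:lifetime}.
\end{theorem}

Let $B_i$ be the event that $\pi_0$, or a policy promoted in streams $0,\dots,i-1$, is unsafe. The proof consists of one inequality for the \emph{exposure} $V_i$:
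\begin{equation}
  \label{eq:step}
  V_i=
  \begin{cases}
    1 & \text{on } B_i,\\
    h_i & \text{otherwise,}
  \end{cases}
  \qquad\qquad
  \boxed{\E[V_{i+1}\mid\cF_i]\le V_i+I_i.}
\end{equation}
The mean exposure starts at no more than $\alpha_{\pi_0}$, gains no more than $\alpha$ in total, and is always at least $\Prob(B_i)$. The algorithm never computes $V_i$, so its definition may use which policies are truly safe.

\begin{remark}[Steps that are no longer needed]
The original proof treats the initial policy separately and partitions the remaining failures by the random index $i^\star$ of the first false promotion. It bounds each part by the levels of the unsafe candidates and moves the sum over streams inside the expectation. It then fixes a run, subtracts the levels of the safe promotions, and telescopes the stream budgets up to $i^\star$, with a second case for $i^\star=\infty$. Inequality \eqref{eq:step} replaces these steps, with no random index and no cancellation between streams. For the single test, Appendix~\ref{app:test} also does without the continuity and monotonicity of $m\mapsto K_n(m)$.
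\end{remark}

\section{Conclusion}

Once an unsafe deployment is valued at level $1$, no candidate hands on more than its own level in expectation. Summing over a stream gives \eqref{eq:step}, and lifetime validity follows. Dependence between tests that share a buffer causes no difficulty, because only their separate means are used.

\section{Limitations and Future Work}

We simplify the proof and leave the bound and its assumptions as they were. In particular, Proposition~\ref{prop:test} requires that the weight clip never binds, and candidates may not adapt to the buffer on which they are tested. We have not examined whether a similar potential can accommodate such adaptation. The data cost results of \citet{tangri2026} are separate from the theorem and are not treated here.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:test}}
\label{app:test}

Let $\mu=\E_\pi[Y_1]\in[0,1]$. Then
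\begin{equation}
\begin{aligned}
  J_C(\cand)
  &\le \sum_{t<H}\gc^t\,\E_{\cand}[c_t]+c_{>H}
  && \text{[Assumption~\ref{ass:bounded}]}\\
  &= w_X\,\mu+c_{>H}
  && \text{[\eqref{eq:pdis}, Assumption~\ref{ass:cap}]}.
\end{aligned}
\end{equation}
Hence $J_C(\cand)>U_n(\cand)+c_{>H}$ implies that $\mu$ exceeds the supremum in \eqref{eq:bound}. Then $\mu$ lies outside that set, so $K_n(\mu)\ge1/\alpha'$.

Each factor $1+\lambda_r(\mu)(\mu-Y_r)$ is nonnegative by the range of the bets, and has mean one given $Y_1,\dots,Y_{r-1}$. So $K_n(\mu)$ is a nonnegative martingale started at $1$, and \eqref{eq:ville} gives \eqref{eq:valid}. \qed

\subsection{Proof of Theorem~\ref{thm:lifetime}}
\label{app:lifetime}

We first prove \eqref{eq:step}. Condition on $\cF_i$. If $B_i$ holds or stream $i$ never opens, then $V_{i+1}=V_i$ and the inequality is immediate. Otherwise $V_i=h_i$, and by Assumption~\ref{ass:indep} the stream has fixed candidates, fixed levels and an i.i.d.\ buffer. For each $j\ge0$ put
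\begin{equation}
  Z_j=
  \begin{cases}
    \alpha_{i,j} & \text{if $\cand_{i,j}$ is safe},\\
    \mathbf{1}\{\text{$\cand_{i,j}$ is promoted}\} & \text{if $\cand_{i,j}$ is unsafe}.
  \end{cases}
\end{equation}
In both cases $\E[Z_j\mid\cF_i]\le\alpha_{i,j}$. In the second this follows from \eqref{eq:valid}, since promotion requires $U_n(\cand_{i,j})+c_{>H}\le\ell<J_C(\cand_{i,j})$ for some $n$.

If the stream promotes a safe $\cand_{i,j}$, then $V_{i+1}=h_{i+1}\le Z_j$. If it promotes an unsafe $\cand_{i,j}$, then $V_{i+1}=1=Z_j$. If it promotes nothing, then $V_{i+1}=0$. Therefore
\begin{equation}
\begin{aligned}
  \E[V_{i+1}\mid\cF_i]
  &\le \sum_{j\ge0}\E[Z_j\mid\cF_i]
  && \text{[$V_{i+1}\le\textstyle\sum_jZ_j$, all $Z_j\ge0$]}\\
  &\le \sum_{j\ge0}\alpha_{i,j}
  && \text{[mean of each $Z_j$]}\\
  &\le V_i+I_i
  && \text{[\eqref{eq:budget}, $V_i=h_i$]},
\end{aligned}
\end{equation}
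which is \eqref{eq:step}.

Now $V_n\ge\mathbf{1}_{B_n}$, and $V_0=\mathbf{1}\{J_C(\pi_0)>\ell\}$ because $h_0=0$. Taking expectations in \eqref{eq:step}, and using Assumption~\ref{ass:start} and \eqref{eq:budget}, we get for every $n$
\begin{equation}
  \Prob(B_n)\le\E[V_n]\le\E[V_0]+\E\Big[\sum_{i<n}I_i\Big]\le\alpha_{\pi_0}+\alpha.
\end{equation}
The events $B_n$ increase to $\{\exists k:J_C(\pi_k)>\ell\}$, which proves the theorem. \qed

\end{document}
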